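# Nearly Parametric Estimation of Dynamic Treatment Effects under Unknown, Nonsmooth, Time-Homogeneous Drift in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous monitoring records treatments and confounders that influence each other at every instant. Treatment effects can be identified from such functional longitudinal data, but their estimation is expected to require smoothness that grows with the number of confounders. We show that it need not. Suppose that treatment and covariates form a fully observed $d$-dimensional diffusion with identity noise covariance, a bounded baseline and no unmeasured confounding. The drifts of both components are unknown, bounded and time-homogeneous, and are otherwise only measurable. Consider any regime whose treatment drift is a bounded history-dependent rule plus a bounded linear transformation of the actual drift. For every $d$ and every $\eta>0$, the counterfactual mean of any bounded functional of the trajectory can be estimated from $n$ subjects with worst-case error $O(n^{-1/2+\eta})$. The exponent $1/2$ is optimal. A regime that applies a continuous nonaffine function to the actual treatment drift admits no uniformly consistent estimator for a binary outcome. If drifts may also vary with time, the worst-case error is at least of order $n^{-6/(d+3)}$. Our estimator is obtained by duality, and we make no computational claim.

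## 1 Introduction

In intensive care and in glucose monitoring, doses and vital signs are recorded almost continuously. Ying (2024) proposed a framework for dynamic treatment regimes in such functional longitudinal data (FLD). It includes regimes that depend on the treatment mechanism actually in use. That work gives identification formulas and an efficient influence curve, and it leaves estimation open.

The known theory of estimation is discouraging. Even for one treatment decision, an average effect has no uniformly consistent estimator without restrictions on the propensity score or the outcome regression (Robins and Ritov, 1997). With $d$ confounders, the root-$n$ rate requires average Hölder smoothness of at least $d/4$ (Robins et al., 2009). FLD contain a continuum of decisions, so one might expect them to be harder still.

We show that they can be much easier. Smoothness is needed in discrete time because two subjects rarely have nearly equal confounders. A diffusing subject, however, takes many steps near each state that it visits. If the dynamics do not change with time, these steps are repeated measurements of the same local mechanism, at every spatial scale. They carry enough information to correct confounding bias of every order.

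Our contributions are as follows.

1. For unit-noise diffusions with bounded, measurable, time-homogeneous drift, we prove that the minimax exponent for dynamic treatment effects is $1/2$ in every dimension (Theorem 1). Neither the treatment mechanism nor the covariate dynamics is known. The rule and the outcome may depend on the whole history.
2. We prove the underlying inversion result (Proposition 1). Under weak drift, a fixed number of observed paths reproduces any counterfactual mean up to a bias of arbitrarily high order, at a logarithmic cost in variance.
3. Among regimes that apply a continuous function to the actual treatment drift, we show that exactly the affine ones are uniformly estimable for all bounded outcomes (Theorem 2).
4. We show that the curse of dimensionality returns when time-homogeneity is dropped (Theorem 3).

Section 2 fixes notation and Section 3 defines the estimand. Sections 4 and 5 state the positive and negative results. Section 6 reviews related work and Section 7 concludes. The appendices contain the proofs.

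## 2 Preliminaries

The study runs over $[0,1]$.

1. $A(t)\in\mathbb R^{d_A}$ is the treatment level and $L(t)\in\mathbb R^{d_L}$ contains the covariates and outcomes, with $d_A,d_L\ge1$. We put $X=(A,L)$ and $d=d_A+d_L$.
2. $\bar X(t)$ is the history up to $t$, and $\bar X=\bar X(1)$. The data are $n$ independent copies of $\bar X$. We also write $X_t$ for $X(t)$.
3. $\mathcal E(Z)=\exp(Z-\frac12\langle Z\rangle)$ is the stochastic exponential of a continuous martingale $Z$.
4. $\mathbb P_0$ and $\mathbb E_0$ refer to Brownian paths with no drift. Unless another measure is named, $\|\cdot\|_p$ is the $L^p(\mathbb P_0)$ norm.
5. For $x\in\mathbb R^d$, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $p_t$ is the $N(0,tI)$ density. Tensors carry the Euclidean norm.

Fix $M\ge1$.

**Assumption 1 (Observed dynamics).** The baseline $X(0)$ has an unknown law $\rho$ on $[0,1]^d$, and
$$
dA_t=b(X_t)\,dt+dW^A_t,\qquad dL_t=\mu(X_t)\,dt+dW^L_t .
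$$
Here $(W^A,W^L)$ is a standard Brownian motion independent of $X(0)$. The drift $\beta=(b,\mu):\mathbb R^d\to[-M,M]^d$ is an unknown Borel function.

The equation has a unique weak solution by Girsanov's theorem. The law $\rho$ need not have a density.

## 3 Causal Parameters of Interest

**Assumption 2 (No unmeasured confounding).** The two equations are structural. An intervention replaces the treatment drift and leaves $\rho$, $\mu$ and the law of the noise unchanged.

This is the usual causal reading of a stochastic differential equation (Sokol and Hansen, 2014).

**Definition 1 (Affine regime).** An affine regime $\mathbb G=(g,\Theta)$ sets the treatment drift to
$$
\gamma_t=g\{t,\bar X(t)\}+\Theta(t,X_t)\,\beta(X_t).
$$
Here $g$ is a known progressively measurable function, and $\Theta$ is a known Borel function with values in the $d_A\times d$ matrices. All entries of both lie in $[-M,M]$.

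For a known Borel function $\nu$ of the trajectory with $|\nu|\le1$, the parameter of interest is
$$
\psi(\rho,\beta)=\mathbb E\{\nu(\bar X_{\mathbb G})\}
=\mathbb E\Big[\nu(\bar X)\,\mathcal E\Big(\int_0^1\{\gamma_t-b(X_t)\}\cdot dW^A_t\Big)\Big].
$$
The last expression is the inverse probability weighting formula for this model. Positivity holds automatically. Examples of affine regimes include:

- **Prespecified regimes:** $\Theta=0$, and $g$ is any bounded rule based on the history.
- **Shifts:** $\gamma_t=b(X_t)+g\{t,\bar X(t)\}$.
- **Proportional changes:** $\gamma_t=\theta\, b(X_t)$.
- **Overrides:** usual care continues while $X_t$ lies in a given set, and a protocol takes over outside it.

Regimes that fix the treatment path deterministically violate positivity and are not considered.

## 4 Estimation

### 4.1 The minimax exponent

**Theorem 1 (Nearly parametric rate).** Under Assumptions 1 and 2, for every $\eta>0$ there is a constant $C=C(d,M,\eta)$ with the following property. For every affine regime, every Borel $\nu$ with $|\nu|\le1$ and every $n$, some estimator $\hat\psi$ satisfies
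$$
\sup_{\rho,\beta}\ \big[\mathbb E\{\hat\psi-\psi(\rho,\beta)\}^2\big]^{1/2}\le C\,n^{-1/2+\eta}.
$$

The exponent $1/2$ cannot be increased. Take $\gamma=0$, $X(0)=0$, constant $\mu$ and $\nu=1\{L_1(1)>0\}$, where $L_1$ is the first covariate. Then $\psi$ is the normal distribution function evaluated at the mean of a Gaussian sample.

The parameter is a nonlinear function of the unknown drift, with terms of every degree. Moreover, the drift itself has no uniformly consistent estimator in $L^2_{\rm loc}$, as the proof of Theorem 2 shows. So Theorem 1 does not follow from the usual product-of-errors bound for doubly robust estimators.

**Corollary 1 (Many regimes).** Under the same assumptions, let $\eta<1/2$ and $\alpha\in(0,1)$. The values of any $N$ affine regimes can be estimated simultaneously to within $C\{\log(2N/\alpha)/n\}^{1/2-\eta}$, with probability at least $1-\alpha$. The regime with the largest estimate then has regret at most twice this amount.

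This follows by taking medians over $\lceil8\log(2N/\alpha)\rceil$ disjoint subsamples and applying the inequalities of Chebyshev and Hoeffding. The bound is trivial if there are more subsamples than subjects.

### 4.2 A local inversion formula

After rescaling, a short stretch of follow-up is a diffusion with weak drift. The main step concerns that situation.

Let $X^1,\dots,X^\kappa,B$ be independent $d$-dimensional Brownian motions, with $X^p$ started at $x^p\in[0,1]^d$. Put $U=(X^1,B)$. Given an integer $K\ge1$ and a Borel $2d\times d$ matrix function $\Gamma$ of norm at most $M'$, define
$$
\Lambda^r_T(\beta)=\prod_{p\le r}\mathcal E\Big(\int_0^T\beta(X^p_t)\cdot dX^p_t\Big),\qquad
E^\Gamma(\beta)=\mathcal E\Big(\int_0^{K+1}\Gamma(t,X^1_t)\beta(X^1_t)\cdot dU_t\Big).
$$
The first is the likelihood of $r$ observed paths. The second represents a counterfactual likelihood.

**Proposition 1 (Local inversion).** Let $d\ge3$ and $\kappa=1+K(K+1)/2$. There is $C=C(d,K,M')$ such that the following holds for all $\varepsilon\in(0,1/3)$, with $V=C\log^C(1/\varepsilon)$. For all starting points, all $\Gamma$ and every square-integrable function $f$ of $U$ on $[0,K+1]$, there is a function $F$ of $X^1,\dots,X^\kappa$ on $[0,1/\varepsilon]$ such that
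$$
\|F\|_2\le V\|f\|_2,\qquad
\sup_{\|\beta\|_\infty\le\varepsilon}\big|\mathbb E_0\{F\Lambda^\kappa_{1/\varepsilon}(\beta)\}-\mathbb E_0\{fE^\Gamma(\beta)\}\big|\le V\varepsilon^K\|f\|_2 .
$$

The supremum is over all Borel drifts of that size. Raising the order $K$ of the bias correction costs only logarithms in the variance. Appendix B assembles these local estimators into an estimator of $\psi$.

## 5 Limits of Estimation

**Theorem 2 (Dependence on the actual regime).** Under Assumptions 1 and 2, let the regime set the treatment drift to $\phi\{b(X_t)\}$, where $\phi:[-M,M]^{d_A}\to\mathbb R^{d_A}$ is continuous.

(a) If $\phi$ is affine, the conclusion of Theorem 1 holds, with $C$ also depending on $\phi$.

(b) If $\phi$ is not affine and $\nu=1\{L_1(1)>0\}$, there is $c>0$ such that, for every $n$,
$$\inf_{\hat\psi}\sup_{\rho,\beta}\mathbb E|\hat\psi-\psi|\ge c .$$

For example, adding a fixed amount to the rate of dose change has an effect that is estimable at a nearly parametric rate. Raising that rate to a floor $c_0\in(-M,M)$ has an effect that is identified but not uniformly estimable.

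**Theorem 3 (Time-varying dynamics).** Allow the drift in Assumption 1 to be a Borel function $\beta(t,x)$ with the same bound. Take $X(0)=0$, the regime $\gamma=0$ and $\nu=1\{L_1(1)>0\}$. There is $c=c(d)>0$ such that, for every $n$,
$$
\inf_{\hat\psi}\sup_\beta\mathbb E|\hat\psi-\psi|\ge c\,n^{-6/(d+3)} .
$$

Thus nondegenerate noise alone does not give a dimension-free exponent.

## 6 Related Work

### 6.1 Causal inference in continuous time

Identification for FLD is developed by Ying (2022, 2024). Our estimand and the distinction between prespecified regimes and regimes depending on the actual one come from the latter paper. Discrete-time examples of the second kind include the incremental interventions of Kennedy (2019).

Ryalen, Stensrud and Røysland (2026) study identification for point processes. Rytgaard, Gerds and van der Laan (2022) and Zhao, Ying and Xu (2026) give efficient estimators for event-time data under conditions on the nuisance estimators. For functional treatments, the estimators of Jiang, Cui and Huling (2026) also rely on nuisance rates. Barnard, Huling and Wolfson (2026) restrict the time-varying confounding.

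### 6.2 Rates for functionals and diffusions

Higher-order influence functions (Robins et al., 2008) correct bias by comparing different subjects. We also use comparisons within a subject.

Continuous observation is known to improve density estimation (Castellana and Leadbetter, 1986). Nickl and Ray (2020) prove Bernstein–von Mises theorems for smooth drifts when $d\le3$. Mou (2025, 2026) uses ellipticity for policy evaluation and off-policy learning, with bounds that depend on an approximating function class. We know of no earlier dimension-free exponent for regime values when both mechanisms are unknown and nonsmooth.

| Setting | Worst-case error | Source |
|---|---|---|
| One decision, no smoothness | Does not vanish | Robins and Ritov (1997) |
| One decision, average smoothness $s<d/4$ | At least of order $n^{-4s/(4s+d)}$ | Robins et al. (2009) |
| Assumption 1, affine regime | $O(n^{-1/2+\eta})$ | Theorem 1 |
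| Assumption 1, continuous nonaffine $\phi$ | Does not vanish | Theorem 2 |
| Time-varying bounded drift | At least of order $n^{-6/(d+3)}$ | Theorem 3 |

### 6.3 Techniques

Passing from a stability estimate for mixtures to a nearly unbiased estimator follows the duality of Donoho and Liu (1991) and Polyanskiy and Wu (2019). That diffusion bridges reflect the curl and the divergence of the drift is familiar from reciprocal processes (Krener, 1988). Recovering a random environment from a trajectory has qualitative precedents in Diaconis and Freedman (1980) and Adelman and Enriquez (2004). We also use the Lévy–Ciesielski expansion and standard Littlewood–Paley arguments. The new ingredients are the matching weighted bounds in Lemmas A.3 and A.4, and their use for nonlinear causal functionals.

## 7 Discussion

### 7.1 Summary of the paper

For unit-noise diffusions with bounded time-homogeneous drift, continuous monitoring can replace smoothness assumptions. The effects of affine regimes are then estimable with minimax exponent $1/2$ in every dimension. Theorems 2 and 3 show that neither affinity nor time-homogeneity can simply be removed.

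### 7.2 Future directions

- **Computation.** The estimator uses a Hahn–Banach argument, and its constants may grow very quickly with $d$ and $1/\eta$.
- **The exact rate.** We do not determine whether the factor $n^\eta$ can be removed. We do not claim that the exponent in Theorem 3 is sharp.
- **Other data.** State-dependent volatility, coordinates without noise, measurement error and discrete observation are not covered.

## Appendix A: Proof of Proposition 1

Constants in this appendix depend only on $d,K,M'$ and the named exponents.

Run the first $r$ paths one after another, each for time $T$, and call the result $Y$. Let $I^{r,T}_m(\beta)$ be the $m$-fold iterated Itô integral of $\beta(Y)$ against the Brownian increments of $Y$, with $I_0=1$. Then
$$
\Lambda^r_T(\beta)=\sum_{m\ge0}I^{r,T}_m(\beta),\qquad
\|I_m^{r,T}(\beta)\|_2^2\le (rT\|\beta\|_\infty^2)^m/m!. \tag{A.1}
$$
If time is cut into pieces, $I_m$ is a sum of products of iterated integrals over the pieces, with orders adding up to $m$. We call this the product rule.

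A *mixture* is a finite family of real numbers $c_\alpha$ and Borel drifts $\beta_\alpha$ with $\sum|c_\alpha|\le1$ and $\|\beta_\alpha\|_\infty\le1$. Write $\sigma[\Phi]=\sum c_\alpha\Phi(\beta_\alpha)$ and
$$
\beta^{(m)}(z_1,\dots,z_m)=\sigma[\beta(z_1)\otimes\cdots\otimes\beta(z_m)].
$$
We will show that the likelihood of a mixture controls these moments, and that the moments control its counterfactual likelihood.

### A.1 A weight

Call $x^1,\dots,x^r$ the *roots* and give them radius zero. Give the points $z_1,\dots,z_m$ radii $a_1,\dots,a_m\in[0,1]$. For two distinct points or roots, put
$$D(u,v)=\min\{1,|z_u-z_v|+a_u+a_v\}.$$
This satisfies the triangle inequality. Let $D_i$ be the least $D(i,u)$ over the roots and the points $u<i$. Define
$$
\mathcal W_a(z)=\prod_{i\le m}D_i^{2-d},\qquad
\|\beta^{(m)}\|_{r,N}^2=\int|\beta^{(m)}(z)|^2\,\mathcal W_0(z)\prod_i\langle z_i\rangle^{-N}dz .
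$$
Adding roots increases the norm. Points of radius one can be deleted without changing $\mathcal W_a$.

**Lemma A.1.** (a) Reordering the points changes $\mathcal W_a$ by at most a constant factor.

(b) The points can be arranged in $r$ possibly empty chains, one starting at each root, so that $\prod_iD(i,i^-)^{2-d}\ge c\,\mathcal W_a$. Here $i^-$ is the predecessor of $i$.

*Proof.* (a) Consider two consecutive points. Let $s,s'$ be their distances to the roots and earlier points, and let $e$ be their mutual distance. Then $|s-s'|\le e$. Treating $e\ge s/2$ and $e<s/2$ separately gives $s\min(s',e)\le2s'\min(s,e)$. This handles adjacent transpositions.

(b) Choose a pair $(v,u)$ minimizing $D$, where $v$ is not a root. By (a), deleting $v$ divides the weight by $D(v,u)^{2-d}$, up to constants. Arrange the other points by induction and insert $v$ directly after $u$. If $u$ had a successor $u'$, then $D(v,u')\le D(v,u)+D(u,u')\le2D(u,u')$. ∎

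### A.2 Measuring the drift at one scale

Let $W$ be a Brownian motion from zero. The vector $\zeta=2W_{1/2}-W_1$ is standard Gaussian and independent of $W_1$. Put $h_j=2^{-j/2}$. For bounded Borel $f:\mathbb R^d\to\mathbb R^d$ and $j\ge1$, define
$$
N_jf(z,v)=\mathbb E\Big[\zeta\int_0^1f(z+h_jW_t)\cdot dW_t\,\Big|\,W_1=v\Big],
$$
$$
S_jf(z)=\Big(\int N_jf(z,v)\varphi_l(v)p_1(v)\,dv\Big)_{l\le l_0}.
$$
The functions $\varphi_l$ will be smooth, supported in the unit ball and orthonormal in $L^2(p_1)$. For $j=0$ set
$$
N_0f(z)=S_0f(z)=\mathbb E\Big[W_1\int_0^1f(z+W_t)\cdot dW_t\Big]=\int_0^1p_t*f(z)\,dt .
$$

**Lemma A.2.** The $\varphi_l$ can be chosen so that the following holds. For $y\in\mathbb R^d$, put $G_a(x)=\min\{1,|x-y|+a\}^{2-d}$. For every $N\ge0$, $a\in[0,1]$ and bounded Borel $f$,
$$
\int|f|^2G_a\langle x\rangle^{-N}dx\le C\sum_{j\ge0}\int|S_jf|^2G_{a+h_j}\langle x\rangle^{-N}dx ,
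$$
where $C$ does not depend on $y$ or $a$.

*Proof. Step 1: reconstruction.* Let $\chi=1$ on $[0,1/2]$ and $\chi=-1$ on $(1/2,1]$, so that $\zeta=\int\chi\,dW$. Gaussian integration by parts gives
$$
\mathbb E\Big[\zeta\varphi(W_1)\int_0^1 f(W_t)\cdot dW_t\Big]
=\int_0^1\mathbb E\big[\chi(t)\varphi(W_1)f(W_t)+\zeta\,\nabla\varphi(W_1)\cdot f(W_t)\big]dt .
$$
Thus $S_j$ is convolution with a finite matrix measure having all moments. For $j\ge1$, its Fourier multiplier is $\mathsf m(h_j\omega)$ for a single smooth function $\mathsf m$.

Take $f(x)=u\,e^{i\omega\cdot x}$ with $u\in\mathbb C^d$. Put $H(t)=\min(t,1-t)$ and $e(t)=\exp\{it\,\omega\cdot v-t(1-t)|\omega|^2/2\}$. Given $W_1=v$, the means of $e^{i\omega\cdot W_t}$ and $\zeta e^{i\omega\cdot W_t}$ are $e(t)$ and $i\omega H(t)e(t)$. After integrating by parts in $v$, the display becomes the integral against $\varphi(v)p_1(v)$ of
$$
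u\int_0^1\chi(t) e(t)\,dt+i\omega\int_0^1H(t)\,(v\cdot u-it\,\omega\cdot u)\,e(t)\,dt .
$$
Suppose that $\omega\ne0$ and that this vanishes for all $|v|<1$. When $v\perp\omega$, the function $e$ is positive and symmetric about $1/2$, so the first term is zero. Taking $v=0$ gives $\omega\cdot u=0$. Other $v\perp\omega$ then give $v\cdot u=0$. Hence $u=0$. By compactness, finitely many $\varphi_l$ make $\mathsf m(\omega)$ injective on $1/2\le|\omega|\le2$.

Choose a smooth function $\Psi$ equal to one on $|\omega|\le1$ and zero on $|\omega|\ge\sqrt2$. For $j\ge1$, let $\Phi_j$ have Fourier transform
$$\{\Psi(h_j\omega)-\Psi(h_{j-1}\omega)\}\,(\mathsf m^*\mathsf m)^{-1}\mathsf m^*(h_j\omega).$$
Let $\Phi_0$ have Fourier transform $\Psi$ divided by the positive multiplier of $S_0$. Write $f_j=S_jf$. The partial sums of $\sum_j\Phi_j*f_j$ are smooth approximate identities applied to $f$, so they converge to $f$ almost everywhere. Also $|\Phi_j(x)|\le C_kh_j^{-d}\langle x/h_j\rangle^{-k}$ for every $k$.

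*Step 2: weighted bounds.* For $s=h_i$, put $w_s(x)=\langle(x-y)/s\rangle^{-2d}\langle x\rangle^{-N}$.

The map $(f_j)_{j\ge i}\mapsto\sum_{j\ge i}\Phi_j*f_j$ is bounded from $L^2(\ell^2)$ to $L^2$ by Plancherel's theorem. Cut space into cubes of side $s$. By the kernel bound, the block of this map between two cubes at distance $ks$ has norm decreasing faster than every power of $k$. The ratio of the values of $w_s$ on these cubes grows at most polynomially in $k$. Schur's test gives
$$
\Big\|\sum_{j\ge i}\Phi_j*f_j\Big\|^2_{L^2(w_s)}\le C\sum_{j\ge i}\|f_j\|^2_{L^2(w_s)}. \tag{A.2}
$$
The same argument applies with $i=0$ and the weight $\langle x\rangle^{-N}$.

For $h_j>s$, the kernel bound gives $\int|\Phi_j(x-z)|w_s(x)dx\le C(s/h_j)^dw_{h_j}(z)$. Hence
$$\|\Phi_j*f_j\|_{L^2(w_s)}^2\le C(s/h_j)^d\|f_j\|_{L^2(w_{h_j})}^2.$$
Combining this with (A.2), Cauchy–Schwarz and Fatou's lemma, we get
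$$
\|f\|^2_{L^2(w_s)}\le C\sum_{h_j\le s}\|f_j\|^2_{L^2(w_s)}+C\sum_{h_j>s}(s/h_j)^{d-1}\|f_j\|^2_{L^2(w_{h_j})}.
$$
Multiply by $s^{2-d}$, sum over $s=h_i\ge a$, and add the bound for the weight $\langle x\rangle^{-N}$. The lemma follows from the geometric-series estimates
$$
1+\sum_{h_i\ge a}h_i^{2-d}\langle(x-y)/h_i\rangle^{-2d}\asymp G_a(x),\qquad
\sum_{s<h_j}s^{2-d}(s/h_j)^{d-1}\le Ch_j^{2-d}. \qquad ∎
$$

### A.3 Likelihoods control moments

**Lemma A.3.** Let $m\ge1$ and $Z_T=\sigma[\sum_{k\le m}I_k^{r+m,T}]$. If $\|Z_T\|_2\le \mathsf e\,T^{N_1}$ for every $T\ge1$, then $\|\beta^{(m)}\|_{r,N}\le C\mathsf e$ for $N=dm+4N_1+1$.

*Proof. Step 1: decomposition by scale.* By Lemma A.1(a), the weight is comparable to a factor not involving $z_i$, multiplied by $\sum_{u\ne i}D(i,u)^{2-d}$. We may therefore apply Lemma A.2 to one variable at a time. For $\mathbf j=(j_1,\dots,j_m)$, write $S_{\mathbf j}=\bigotimes_iS_{j_i}$ and $h_{\mathbf j}=(h_{j_i})_i$. This gives
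$$
\|\beta^{(m)}\|_{r,N}^2\le C\sum_{\mathbf j}\int|S_{\mathbf j}\beta^{(m)}|^2\,\mathcal W_{h_{\mathbf j}}\prod_i\langle z_i\rangle^{-N}dz. \tag{A.3}
$$

*Step 2: coefficients of the likelihood.* Fix an integer $R\ge\sqrt d$ and put $T=48mR^2$. A *design* of type $\mathbf j$ is a tuple of intervals $\mathcal J=(J_1,\dots,J_m)$ chosen as follows.

- If $j_i=0$, then $J_i=[T-1,T]$ on path $r+i$. Let $\zeta_i$ be the increment over $J_i$.
- If $j_i\ge1$, then $J_i$ is a dyadic interval of length $h_{j_i}^2$ in $[0,T]$, on one of the first $r$ paths. Put $\zeta_i=(2X_{\rm mid}-X_{\rm left}-X_{\rm right})/h_{j_i}$ and $v_i=(X_{\rm right}-X_{\rm left})/h_{j_i}$.

Intervals on the same path must have disjoint interiors. Let $z_i$ be the position at the left endpoint of $J_i$, and let $\mathcal G$ be generated by the $z_i$ and $v_i$.

Given $\mathcal G$, the pieces of the paths are independent, and the $\zeta_i$ are independent standard Gaussian vectors. Expand $Z_T$ by the product rule and multiply by $\bigotimes_i\zeta_i$. A term has conditional mean zero unless it has order at least one on every $J_i$. Since the total order is at most $m$,
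$$
\Xi_{\mathcal J}:=\mathbb E_0\Big[Z_T\bigotimes_i\zeta_i\,\Big|\,\mathcal G\Big]
=\sigma\Big[\bigotimes_ih_{j_i}N_{j_i}\beta(z_i,v_i)\Big]. \tag{A.4}
$$

*Step 3: orthogonality.* The quantity $\mathbb E_0|\Xi_{\mathcal J}|^2$ is the squared norm of the projection of $Z_T$ onto the space of variables $\langle F,\bigotimes_i\zeta_i\rangle$, with $F\in L^2(\mathcal G)$.

Two such spaces are orthogonal if the designs use different sets of intervals on the first $r$ paths. To see this, take a shortest interval $J$ belonging to exactly one of the two sets. No interval in either set is strictly contained in $J$: it would belong to only one set and be shorter. Thus all factors other than the $\zeta_i$ of $J$ are determined by the paths outside the interior of $J$. That $\zeta_i$ is centered given this information.

Each set of intervals occurs in at most $2^mm!$ designs. Bessel's inequality gives
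$$
\sum_{\mathcal J}\mathbb E_0|\Xi_{\mathcal J}|^2\le C\|Z_T\|_2^2. \tag{A.5}
$$

*Step 4: counting designs.* Write each term of (A.5) as an integral in $(z,v)$, discarding designs for which these variables have no density. The density is a product of factors $p_1(v_i)$ and transition densities across the gaps between intervals.

Fix $\mathbf j$ and $z$ with $\max_i|z_i|\le R$, and restrict to $|v_i|\le1$. Arrange the points with $j_i\ge1$ in chains by Lemma A.1(b), one chain on each of the first $r$ paths. Put
$$\ell_i=|z_i-z_{i^-}|+h_{j_i}+h_{j_{i^-}}\le4R,$$
where the last term is zero for a root.

Choose intervals successively along each chain. If the previous interval ends at $t$, with $t=0$ for a root, let $J_i$ start in $[t+\ell_i^2,t+2\ell_i^2]$. There are at least $\ell_i^2/(2h_{j_i}^2)$ choices. For each choice, the transition density across the gap is at least $c\ell_i^{-d}$, uniformly in $v$. All these intervals end by time $T$.

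Including the factor $h_{j_i}^2$ from (A.4), the sum over choices of $J_i$ is therefore at least
$$c\,\ell_i^{2-d}\ge cR^{-d}D(i,i^-)^{2-d}.$$
If $j_i=0$, the density of $z_i$ is at least $cR^{-d}$. Now integrate over $v$ and apply Bessel's inequality for the $\varphi_l$. We obtain
$$
\sum_{\mathbf j}\int_{\max|z_i|\le R}|S_{\mathbf j}\beta^{(m)}|^2\,\mathcal W_{h_{\mathbf j}}\,dz\le CR^{dm}\|Z_T\|_2^2\le C\mathsf e^2R^{dm+4N_1}.
$$
Insert this in (A.3) and sum over dyadic $R$. ∎

### A.4 Moments control likelihoods

Let $U$ now collect the increments of $Y$ and those of an independent Brownian motion. Let $I_m(\beta)$ be the $m$-fold iterated integral of $\Gamma(t,Y_t)\beta(Y_t)\cdot dU_t$ on $[0,rT]$, where $\|\Gamma\|\le\max(1,M')$. This includes both $I^{r,T}_m$ and the terms in the expansion of $E^\Gamma$.

**Lemma A.4.** For every $N$ there is $N_2$ such that, for $T\ge1$ and $\delta\in(0,1/3)$,
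$$
\|\sigma[I_m]\|_2\le CT^{N_2}\big\{\delta^{1/2}+\log^m(1/\delta)\,\|\beta^{(m)}\|_{r,N}\big\}.
$$

*Proof.* We first separate the integration times. Put $V_0^\alpha\equiv1$. For $k\ge1$, put $V_k^\alpha(t)=0$ if $t<0$, and otherwise
$$
V_k^\alpha(t)=\int_0^tV_{k-1}^\alpha(s-\delta)\,\Gamma(s,Y_s)\beta_\alpha(Y_s)\cdot dU_s .
$$
Induction with Itô's isometry gives $\|I_m(\beta_\alpha)-V_m^\alpha(rT)\|_2^2\le C\delta T^{m-1}$.

Put $q(s,t)=1+|Y_t-Y_s|^2/(t-s)$ when $s<t$ belong to the same path, and $q(s,t)=1$ otherwise. Condition on $Y_t=y$. Up to time $t-\delta$, this is an equivalent change of measure. It adds the bridge drift $(y-Y_s)/(t-s)$ on the current path and changes nothing else.

Apply Itô's isometry to the martingale part. Apply Cauchy–Schwarz with the measure $ds/(t-s)$ to the drift part. For any fixed tensors $u_\alpha$, this gives
$$
\begin{aligned}
&\mathbb E_0\Big[\Big|\sum_\alpha u_\alpha V_k^\alpha(t-\delta)\Big|^2\,\Big|\,Y_t\Big]\\
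&\quad\le C\log(T/\delta)\int_0^{(t-\delta)_+}\mathbb E_0\Big[q(s,t)\Big|\sum_\alpha V^\alpha_{k-1}(s-\delta)\,\beta_\alpha(Y_s)\otimes u_\alpha\Big|^2\,\Big|\,Y_t\Big]ds .
\end{aligned}
$$
By the Markov property, we may also condition on later values of $Y$ and let the $u_\alpha$ depend on $Y_t$ and those values.

Use Itô's isometry for the outermost integral and then this inequality $m-1$ times. It follows that $\|\sum_\alpha c_\alpha V_m^\alpha(rT)\|_2^2$ is at most
$$
C\log^{m-1}(T/\delta)\int_{t_1<\dots<t_m}\mathbb E_0\Big[|\beta^{(m)}(Y_{t_1},\dots,Y_{t_m})|^2\prod_{k<m}q(t_k,t_{k+1})\Big]dt .
$$
We have
$$(1+|z|^2/t)p_t(z)\le Cp_{2t}(z),\qquad \int_0^Tp_{2t}(z)\,dt\le C|z|^{2-d}e^{-|z|^2/(8T)}.$$
Split the integral according to which path contains each time, and integrate over the time gaps. Each resulting weight is bounded by a constant times
$$\prod_i|z_i-z_{i^-}|^{2-d}e^{-|z_i-z_{i^-}|^2/(8T)},$$
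where $i^-$ is the preceding point or a root. The product of the powers is at most $\mathcal W_0(z)$. Since the roots are bounded, the product of the exponentials is at most $CT^{mN/2}\prod_i\langle z_i\rangle^{-N}$. ∎

### A.5 Completion of the proof

Take a mixture with $\|\beta_\alpha\|_\infty\le\varepsilon$, and put $\mathsf e=\|\sigma[\Lambda^\kappa_{1/\varepsilon}]\|_2+\varepsilon^K$. Call a quantity *small* if it is at most $C\log^C(1/\varepsilon)\,\mathsf e$. Define
$$
r_m=1+m(m-1)/2,\qquad Z^m_T=\sigma\Big[\sum_{k\le m}I_k^{r_{m+1},T}\Big].
$$
Then $r_{m+1}=r_m+m$ and $r_{K+1}=\kappa$. We show by downward induction on $m=K,\dots,0$ that $\sup_{T\ge1}T^{-N_m}\|Z_T^m\|_2$ is small for some fixed $N_m$.

For $T\le1/\varepsilon$, the martingale property and (A.1) give
$$\|Z^K_T\|_2\le\mathsf e+C(\varepsilon^2T)^{(K+1)/2}.$$
For $T>1/\varepsilon$, they give $\|Z_T^K\|_2\le CT^{K/2}\le C\varepsilon^KT^{2K}$. This starts the induction.

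Suppose the assertion holds for $m\ge1$. Lemma A.3 shows that $\|\beta^{(m)}\|_{r_m,N}$ is small for some $N$. Lemma A.4 with $\delta=\varepsilon^{2K}$ shows that $\sup_TT^{-N_2}\|\sigma[I_m^{r_m,T}]\|_2$ is small. By the product rule,
$$
Z_T^{m-1}=\mathbb E_0(Z_T^m\mid X^1,\dots,X^{r_m})-\sigma[I_m^{r_m,T}] .
$$
This completes the induction.

In particular, $\sigma[1]=Z^0_T$ is small, and so is $\|\beta^{(m)}\|_{1,N}$ for each $1\le m\le K$ and a suitable $N$. Apply Lemma A.4 to the first $K$ terms of $E^\Gamma$. The remaining terms have norm $O(\varepsilon^{K+1})$. Hence $\|\sigma[E^\Gamma]\|_2$ is small.

By homogeneity, every finite real combination of drifts bounded by $\varepsilon$ satisfies
$$
\Big|\sum_\alpha c_\alpha\mathbb E_0\{fE^\Gamma(\beta_\alpha)\}\Big|\le V\|f\|_2\Big\{\Big\|\sum_\alpha c_\alpha\Lambda^\kappa_{1/\varepsilon}(\beta_\alpha)\Big\|_2+\varepsilon^K\sum_\alpha|c_\alpha|\Big\}.
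$$
Regard the sum on the left as a linear functional of $(\sum c_\alpha\Lambda^\kappa_{1/\varepsilon}(\beta_\alpha),c)\in L^2\times\ell^1$, where $\ell^1$ is indexed by the drifts. Extend it by the Hahn–Banach theorem. Its $L^2$ component is a function $F$ with $\|F\|_2\le V\|f\|_2$. Its $\ell^\infty$ component is the bias, and is bounded by $V\varepsilon^K\|f\|_2$. ∎

## Appendix B: Proof of Theorem 1

We may assume $d\ge3$. If $d=2$, append a simulated Brownian coordinate and finally average the estimator over the simulation.

Fix $\vartheta\in(0,1/10)$. Put $\tau=1/\lceil n^\vartheta\rceil$ and $K=\lceil6/\vartheta\rceil$, so that $\tau^{K/2}\le n^{-3}$. Write $u\preceq v$ if $u\le Cn^{c\vartheta}v$, where $C$ may depend on $d,M,\vartheta$, but **$c$ depends only on $d$**. It suffices to prove an error bound $\preceq n^{-1/2}$ for large $n$.

Let $\rho_n$ be the empirical baseline law. The difference $\psi(\rho_n,\beta)-\psi(\rho,\beta)$ has root mean square at most $n^{-1/2}$. We therefore condition on the baseline values $x_1,\dots,x_n$ and estimate $\psi(\rho_n,\beta)$.

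### B.1 Reduction to short runs

Extend $g$ by zero and $\Theta$ by the rows $(0,I)$. The whole counterfactual drift is then $g+\Theta\beta$. Under $\mathbb P_0$, let $X_0\sim\rho_n$, and let $U=(X,B)$ have standard Brownian increments in $\mathbb R^{2d}$. Let $\Gamma$ consist of two stacked copies of $\Theta$.

The vectors $\Gamma\beta$ and $(g,-g)$ are orthogonal, so their stochastic exponentials multiply to that of their sum. Integrating out $B$ gives
$$
\psi(\rho_n,\beta)=\mathbb E_0\Big[\tilde\nu\prod_{i=1}^{1/\tau}E_i(\beta)\Big],\qquad
\tilde\nu=\nu\,\mathcal E\Big(\int_0^1g\cdot(dX-dB)\Big).
$$
Here $E_i(\beta)$ is the exponential of $\int\Gamma\beta\cdot dU$ over the window $[(i-1)\tau,i\tau]$.

Both $\tilde\nu$ and every product of distinct $E_i(\beta)$ have bounded $L^p$ norms for each fixed $p$. We may replace $\tilde\nu$ by $\nu^\circ=\tilde\nu\,1\{\sup_t|X_t|\le\log n\}$ at a cost $O(1/n)$.

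For a run $\mathcal I=\{i_-,\dots,i_+\}$ of windows, put
$$
u_{\mathcal I}(\beta)=\prod_{i\in\mathcal I}\{E_i(\beta)-1\},\qquad
v_{\mathcal I}(\beta,\beta')=\prod_{i\le i_--2}E_i(\beta)\prod_{i\ge i_++2}E_i(\beta').
$$
Then
$$
\prod_iE_i(\beta)-\prod_iE_i(\beta')=\sum_{\mathcal I}\{u_{\mathcal I}(\beta)-u_{\mathcal I}(\beta')\}\,v_{\mathcal I}(\beta,\beta'). \tag{B.1}
$$
To verify this, expand each product as a sum over sets of windows. For each set, telescope over its maximal runs. Then sum over the windows on either side of a given run.

Successive conditioning gives $\|u_{\mathcal I}\|_4\le(C\sqrt\tau)^{|\mathcal I|}$. Runs longer than $K$ thus contribute $O(1/n)$ in total after multiplying (B.1) by $\nu^\circ$ and integrating.

### B.2 Finitely many local parameters suffice

Fix a run of length at most $K$, starting at $s=(i_--1)\tau$. Let $Q$ range over the half-open lattice cubes of side $\sqrt\tau$ that meet the ball of radius $\log n$. The number of pairs $(\mathcal I,Q)$ is $\preceq1$.

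Let $\lambda_Q$ be the Brownian law of the piece of path on the run. Its initial law is uniform on $Q$ if $s>0$, and is $\rho_n(\cdot\mid Q)$ if $s=0$. In the latter case omit empty cubes. On every piece, $B$ is recorded through its increments.

Let $\lambda'$ be the product of two laws. The first is the $\mathbb P_0$ law of the path up to $(i_--2)\tau$. The second is the Brownian law of the path from $(i_++1)\tau$ onward, started uniformly in the ball of radius $\log n$. Omit a factor if that piece does not exist.

Consider the bilinear form
$$
(u,v)\longmapsto\mathbb E_0[\nu^\circ\,1\{X_s\in Q\}\,uv]\qquad\text{on }L^2(\lambda_Q)\times L^2(\lambda').
$$
The pieces are separated by windows of length $\tau$, and $p_\tau\le\tau^{-d/2}$. On the support of the integrand, their joint law therefore has density $\preceq1$ with respect to $\lambda_Q\otimes\lambda'$. By Jensen's and Hölder's inequalities, the form has a kernel $k$ with
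$$
\|k\|^2_{L^2(\lambda_Q\otimes\lambda')}\preceq\mathbb E_0[\tilde\nu^2\,1\{X_s\in Q\}]\le C\,\mathbb P_0(X_s\in Q)^{1-\vartheta}.
$$

Put $s'=\min(s,1-\sqrt\tau)$. Let $N_Q$ count the subjects in $Q$ at time $s'$, and put $\pi_Q=\mathbb E N_Q/n$. Comparing Gaussian kernels, with $\sqrt\tau\log^2n\le C$, gives $\mathbb P_0(X_s\in Q)\le C\,\mathbb P_0(X_{s'}\in Q)$. Girsanov's theorem and Hölder's inequality bound the last probability by $C\pi_Q^{1-\vartheta}$. Consequently
$$
\|k\|\preceq\pi_Q^{1/2-\vartheta}. \tag{B.2}
$$

Let $f_1,\dots,f_n\in L^2(\lambda_Q)$ be the first $n$ left singular vectors of $k$, or all of them if there are fewer. They do not depend on $\beta$. The remaining singular values are at most $\|k\|/\sqrt n$. By the singular value decomposition and Cauchy–Schwarz,
$$
|\langle k,u\otimes v\rangle|\le\|k\|\,\|v\|\Big(\max_l|\langle f_l,u\rangle|+n^{-1/2}\|u\|\Big). \tag{B.3}
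$$
The local parameters that we need are $\theta_f(\beta)=\langle f,u_{\mathcal I}(\beta)\rangle_{\lambda_Q}$ for these vectors $f$. There are polynomially many of them in $n$. The norms of $u_{\mathcal I}$ in $L^2(\lambda_Q)$ and of $v_{\mathcal I}$ in $L^2(\lambda')$ are uniformly bounded.

### B.3 Estimating the local parameters

We claim that each $\theta_f$ has an estimator with
$$
|\hat\theta_f-\theta_f(\beta)|\preceq(N_Q+1)^{-1/2} \tag{B.4}
$$
with probability at least $1-2e^{-\log^2n}$. Condition on the data up to $s'$. If $N_Q<\kappa$, take $\hat\theta_f=0$.

Otherwise, rescale time by $1/\tau$ and map $Q$ to the unit cube. The drift is then bounded by $\varepsilon=M\sqrt{d\tau}$. The rescaled horizon $1/\varepsilon$ takes at most $\sqrt\tau$ units of actual time, which are available after $s'$.

Expanding $u_{\mathcal I}$ gives at most $2^K$ signed terms of the form $E^\Gamma$, with $\Gamma$ set to zero on some windows. We can write
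$$\theta_f=\frac1{N_Q}\sum_i\theta_{f,i},$$
summing over the subjects in $Q$. Each $\theta_{f,i}$ is a sum of at most $2^K$ targets of Proposition 1, with path 1 started at subject $i$'s position. Their test functions have norm $w_i$, with $\sum_iw_i^2\le CN_Q$.

For $s=0$, this representation is the definition of $\lambda_Q$. For $s>0$, prepend one window with $\Gamma=0$. Multiply $f$ by the ratio of the uniform density on $Q$ to the Gaussian density at the end of that window. This ratio is bounded uniformly over starting points in $Q$, and gives $\theta_{f,i}=\theta_f$.

Divide the subjects into groups of size $\kappa$. The fewer than $\kappa$ left over contribute $O(N_Q^{-1/2})$ to the average. Within a group, let each subject serve in turn as path 1, and add the statistics from Proposition 1. Call the sum $\xi$.

By the Markov property and time-homogeneity, the groups are conditionally independent, each with likelihood $\Lambda^\kappa_{1/\varepsilon}$ at the rescaled drift. The biases contribute $O(1/n)$ to the average.

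Put $q=(1/2+\vartheta)^{-1}\in(1,2)$. The likelihoods have bounded moments of every order, so Hölder's inequality gives
$$
\sum_{\rm groups}\mathbb E|\xi|^q\le CV^q\sum_iw_i^q\le S^q,\qquad S=CVN_Q^{1/q}.
$$
Define $\hat\theta_f=N_Q^{-1}\sum_{\rm groups}\xi\,1\{|\xi|\le S\}$. Truncation changes the sum of the means by at most $S$, and the sum of the variances is at most $S^2$. Bernstein's inequality bounds the deviation of the sum by $CS\log^2n$ with the stated probability. This proves (B.4).

### B.4 The estimator

Choose a drift $\hat\beta$ in the model that minimizes, to within one,
$$\max_{\mathcal I,Q,f}(N_Q+1)^{1/2}\,|\hat\theta_f-\theta_f(\hat\beta)|.$$
Set $\hat\psi=\psi(\rho_n,\hat\beta)$.

By a union bound and Chernoff's inequality, with probability $1-O(1/n)$ all the bounds (B.4) hold and $N_Q+1\ge n\pi_Q/(2\log^2n)$ for all $(\mathcal I,Q)$. On this event,
$$|\theta_f(\hat\beta)-\theta_f(\beta)|\preceq\min\{1,(n\pi_Q)^{-1/2}\}.$$
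Apply (B.1) with $\beta'=\hat\beta$. By (B.2) and (B.3), each pair $(\mathcal I,Q)$ contributes
$$
\preceq\pi_Q^{1/2-\vartheta}\min\{1,(n\pi_Q)^{-1/2}\}\le n^{-1/2+\vartheta}.
$$
There are $\preceq1$ pairs, and the error is always at most two. Taking $\vartheta$ small in terms of $\eta$ and $d$ proves the theorem.

*Measurability.* All the expectations above are continuous in $\beta$ under bounded local convergence in measure. Suprema and the choice of $\hat\beta$ can therefore be restricted to a countable dense set of drifts. View $F$ as a function of the Brownian increments, and choose the first element of a fixed countable dense subset of $L^2$ that satisfies Proposition 1 with $2V$ in place of $V$. This is Borel in the starting points. The same selection, applied to the final conditional risk bound among functions bounded by one, makes the estimator Borel in $x_1,\dots,x_n$. ∎

## Appendix C: Proofs of the Lower Bounds

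Throughout, $X(0)=0$. For a bounded predictable drift $H$, write $Z_H=\mathcal E(\int_0^1H\cdot dX)$.

### C.1 Proof of Theorem 2

Part (a) is Theorem 1 with a larger $M$. For (b), let $s_k(x)\in\{-1,1\}$ be the sign of $\sin(kx_1)$.

We first show that, for a bounded predictable drift $H_0$ and a constant vector $e$,
$$
Z_{H_0+s_ke}\longrightarrow Z_{H_0}\quad\text{weakly in }L^2(\mathbb P_0). \tag{C.1}
$$
The two-time Brownian densities show that $\int_0^ts_k(X_u)du\to0$ in $L^2$ for each $t$. Approximation by step processes gives $\int_0^1s_k(X_t)J_t\,dt\to0$ in probability for every bounded measurable process $J$. Hence, for bounded predictable $H$,
$$
\mathbb E_0\Big[Z_{H_0+s_ke}\frac{Z_H}{Z_{H_0}}\Big]
=\mathbb E_0\Big[Z_{H+s_ke}\exp\int_0^1s_k\,e\cdot(H-H_0)\,dt\Big]\longrightarrow1 .
$$
The variables $Z_H/Z_{H_0}$ have dense span in $L^2$, because the $Z_H$ have dense span in $L^3$. The likelihoods are bounded in $L^2$, so (C.1) follows. It also holds for $n$-fold products.

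Since $\phi$ is continuous and not affine, there are points $b_0\pm e$ in its domain and a unit vector $u$ such that
$$
u\cdot\phi(b_0)\ne u\cdot\bar\phi,\qquad \bar\phi=\{\phi(b_0+e)+\phi(b_0-e)\}/2 .
$$
Take $\mu(a,l)=(\tanh(u\cdot a),0,\dots,0)$. Compare the treatment drifts $b_0+s_ke$ and $b_0$.

By (C.1), the expectation of any bounded estimator under the first converges to its expectation under the second as $k\to\infty$. Again by (C.1), the estimand under the first converges to $\Upsilon(\bar\phi)$, whereas under the second it equals $\Upsilon\{\phi(b_0)\}$. Here
$$
\Upsilon(c)=\mathbb P\Big(\int_0^1\tanh(t\,u\cdot c+u\cdot W^A_t)\,dt+W^{L_1}_1>0\Big)
$$
is strictly increasing in $u\cdot c$. Estimators may be truncated to $[0,1]$, so the minimax risk is at least half the difference between these two values. ∎

### C.2 Proof of Theorem 3

Write $x=(x',y)$, where $y$ is the first covariate. Put $h=1/\lceil n^{2/(d+3)}\rceil$, and divide $[0,1]^{d-1}$ into cubes $Q$ of side $h$. Place on each cube a translated and dilated copy $u_Q$ of a fixed nonzero smooth function with compact support in $(0,1)^{d-1}$. Extend $u_Q$ oddly in the first treatment coordinate.

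For signs $\sigma_Q$, put
$$w=\sum_Q\sigma_Qu_Q,\qquad e(y)=2+\tanh(y/h).$$
Let $w_t,e_t,\nu_t$ be the convolutions of $w$, $e$ and $1\{y>0\}$ with the Gaussian kernel of variance $1-t$. For a small constant $\alpha>0$, define
$$
v(t,x)=\alpha h\,w_t(x')e_t(y),\qquad \beta_\sigma=\nabla_x\log(1+v).
$$
Then $|v|\le C\alpha h$ and $|\beta_\sigma|\le C\alpha\le1$.

*The laws are hard to distinguish.* By oddness, $v(0,0)=0$. Itô's formula shows that the likelihood is $1+v(1,X_1)$. For two sign vectors, the inner product of the likelihoods is $1+\sum_Q\sigma_Q\sigma'_Q\kappa_Q$, where $0\le\kappa_Q\le C\alpha^2h^{d+1}$. With independent uniform signs, the $n$-sample mixture likelihood therefore has second moment at most
$$
\exp\Big(\frac{n^2}2\sum_Q\kappa_Q^2\Big)\le\exp(C\alpha^4n^2h^{d+3})\le\exp(C\alpha^4).
$$
For small $\alpha$, the mixture is within total variation distance $1/2$ of the law with zero drift.

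*The effects are separated.* Under $\mathbb P_0$, put $m^A=\int\nabla_av\cdot dA$ and $m^L=\int\nabla_lv\cdot dL$. Then $v(t,X_t)=m_t^A+m_t^L$. By the Burkholder–Davis–Gundy inequality, the suprema of $|m^A|$ and $|m^L|$ and the square roots of their brackets are $O(\alpha h)$ in every $L^p$.

The counterfactual likelihood solves $Z_t=1+\int_0^tZ(1+v)^{-1}dm^L$ and has bounded moments. The same inequality gives, successively and uniformly in time in every $L^p$,
$$Z=1+O(\alpha h),\qquad Z=1+m^L+O(\alpha^2h^2),\qquad \frac Z{1+v}=1-m^A+O(\alpha^2h^2).$$
Therefore
$$
Z_1=1+m_1^L-\int_0^1m^A_t\,dm^L_t+O_{L^2}(\alpha^3h^3).
$$
Oddness of $w$ gives $\mathbb E_0(\nu m^L_1)=0$. Let $X'$ and $Y=L_1$ denote the independent coordinate processes. Itô's isometry, applied once in $Y$ and once in $X'$, gives
$$
\mathbb E_0\Big[\nu\int_0^1m^Adm^L\Big]
=\alpha^2h^2\iint_{r<t}\mathbb E_0|\nabla_aw_r(X'_r)|^2\;\mathbb E_0\{e_r(Y_r)e'_t(Y_t)\nu'_t(Y_t)\}\,dr\,dt .
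$$
The integrand is nonnegative. Restrict to $1-t\in[c_0h^2,2c_0h^2]$ and $1-r\in[2c_0h^2,3c_0h^2]$, with $c_0$ a small fixed constant.

There the first expectation is at least $ch^{-2}$ for all signs, since smoothing changes $\nabla_aw$ by at most $C\sqrt{c_0}/h$. The second is at least $ch^{-1}$, by considering $|Y_t|\le\sqrt{c_0}\,h$. Thus
$$
\psi(\beta_\sigma)\le\tfrac12-c\alpha^2h^3+C\alpha^3h^3\qquad\text{for every }\sigma,
$$
while $\psi(0)=1/2$. Fix $\alpha$ small enough. Le Cam's two-mixture bound gives a minimax risk of at least $ch^3\ge c'n^{-6/(d+3)}$. ∎
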